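\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gap}{\mathrm{gap}}

\title{The Largest Gaps in Binary Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the linear programming bounds on a cell entry can
lie from the integer bounds when margins of a table on $n$ binary
variables are released. The binary logarithm of the largest gap is
$(1+o(1))\sqrt{n/(8\pi)}\,2^n$. Gaps of this size occur even for cells
whose value is completely determined by the margins.
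\end{abstract}

\section{Introduction}

An agency that publishes margins of a contingency table must check how
much they reveal about each cell. The smallest and largest values of a
cell that are consistent with the margins are the optima of two integer
programs. These are hard to solve, and it is tempting to use their
linear relaxations instead. The worst error caused by this substitution
is called the gap of the model.

Sullivant \cite{Su} found hierarchical models on $n$ binary variables
with gap at least $2^{n-3}-1$. O'Shea \cite{O} gave another proof and
argued that the margins in these examples are rare. A much larger lower
bound follows from the theorem of De Loera and Onn \cite{DO} that
bounded integer programs embed, in polynomial time, into
$r\times c\times 3$ tables with fixed 2-way margins. Embedding a program
with exponential gap and writing the levels in binary gives gaps
$2^{2^{cn}}$ for some constant $c>0$. We know of no stronger bound in
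the literature. Here we find the logarithm of the largest gap
asymptotically, including the leading constant.

\begin{thm}\label{thm:main}
Let $g(n)$ be the largest gap between the linear programming and the
integer programming lower (upper) bound for a cell entry, over all
hierarchical models on $n$ binary variables and all feasible margins.
Then
$$\log_2 g(n)=(1+o(1))\sqrt{\frac{n}{8\pi}}\;2^n .$$
\end{thm}

In particular, the number of digits of the gap can exceed the number of
cells of the table by a factor of order $\sqrt n$. The upper bound is a
determinant estimate of a standard kind. The work lies in showing that
almost the entire determinant can be concentrated in one cell.

Section 2 collects the tools and proves the upper bound. Section 3
constructs models that match it. Section 4 gives a consequence for
Markov bases and describes the limits of the result.

\section{Hierarchical Models, Heights, and Sharp Thresholds}

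Logarithms are to base $2$, and unmarked norms are Euclidean. A
\emph{table} on a finite set $V$ of variables is a real function on the
set $\{0,1\}^V$ of cells. Fixing some variables gives a \emph{slice},
which is a table on the others. A \emph{model} is a simplicial complex
$\Delta$ on $V$. For $F\in\Delta$, the set of cells with prescribed
coordinates in $F$ is a \emph{cylinder} of $\Delta$, and the
$F$-margin of a table lists its sums over these cylinders. Let
$A_\Delta$ be the matrix computing all the margins, and put
$K_\Delta=\ker A_\Delta$. Then $K_\Delta^\perp$ is spanned by the
monomials $x^F=\prod_{i\in F}x_i$ with $F\in\Delta$, and also by the
characters $\chi_F(x)=\prod_{i\in F}(-1)^{x_i}$ with $F\in\Delta$.

As in \cite{HS,Su}, $\gap_-(\Delta)$ is the largest difference between
the minima of $u(\bz)$ over the integral and over the real solutions of
$A_\Delta u=\mathbf b$, $u\ge0$. Here $\mathbf b$ ranges over the margins
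of nonnegative integral tables. We define $\gap_+(\Delta)$ in the same
way with maxima.

We measure subspaces by the height of Schmidt \cite{Sc}. All subspaces
below are defined over $\mathbb Q$, and we identify vectors with linear
forms.

\begin{defn}
The \emph{height} $h(W)$ of a subspace $W\subseteq\R^E$ is the logarithm
of the covolume in $W$ of the lattice $W_\Z=W\cap\Z^E$, with $h(0)=0$.
For an integral form $\phi$, let $c(\phi,W)\ge0$ generate the group
$\phi(W_\Z)$, and let $\|\phi\|_W$ be the norm of $\phi|_W$. The
\emph{loss} of $\phi$ on $W$ is
$$\ell(\phi,W)=\log c(\phi,W)-\log\|\phi\|_W,$$
with $\ell(\phi,W)=\infty$ if $\phi|_W=0$.
\end{defn}

Heights are nonnegative, they add over direct sums on disjoint sets of
coordinates, and $h(W^\perp)=h(W)$ \cite{Sc}. The height of a line is
the logarithm of the norm of its shortest nonzero integral vector.
Enlarging $W$ cannot increase $\ell(\phi,W)$. If $\phi|_W\ne0$, the
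level sets of $\phi$ in $W$ that meet $W_\Z$ are spaced
$c(\phi,W)/\|\phi\|_W$ apart, so
\begin{equation}\label{eq:loss}
h(W\cap\ker\phi)=h(W)-\ell(\phi,W).
\end{equation}
This and duality give, for nonzero integral $\phi$,
\begin{equation}\label{eq:crude}
h(W\cap\ker\phi)\le h(W)+\log\|\phi\|,\qquad
h(W+\R\phi)\le h(W)+\log\|\phi\|.
\end{equation}

Write $W_Y$ for the space of vectors in $W$ that vanish on
$Y\subseteq E$. By \eqref{eq:crude}, $h(W_Y)\le h(W)$. For disjoint
$X,Y\subseteq E$ put $W(X,Y)=W_Y+\R^X$. Then
$W(X,Y)^\perp=W^\perp(Y,X)$, and $W(X,Y)$ has the same height as the
projection of $W_Y$ to the coordinates outside $X\cup Y$.

\begin{lem}\label{lem:minor}
If $X'\subseteq X$ and $Y'\subseteq Y$, then
$$h(W(X,Y))\ge h(W(X',Y'))
-\sum_{y\in Y\setminus Y'}\ell(e_y,W_{Y\setminus\{y\}})
-\sum_{x\in X\setminus X'}\ell(e_x,(W^\perp)_{X\setminus\{x\}}).$$
\end{lem}

\begin{proof}
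Add the missing elements one at a time. Adding $y$ intersects a space
containing $W_{Y\setminus\{y\}}$ with $\ker e_y$. By \eqref{eq:loss} this
costs at most $\ell(e_y,W_{Y\setminus\{y\}})$. When adding $x$, apply the
same argument to the orthogonal complement.
\end{proof}

The quantity in Theorem \ref{thm:main} comes from
$$H_n=\sum_{j<n/2}\Bigl(\frac n2-j\Bigr)\binom nj
=\frac12\Bigl\lceil\frac n2\Bigr\rceil\binom{n}{\lfloor n/2\rfloor}
=(1+o(1))\sqrt{\frac n{8\pi}}\;2^n .$$
For skeleta of a simplex, the determinant in the next statement also
appears in the enumeration of orthogonal arrays \cite{KLP}. The passage
from determinants to gaps is the proximity argument of Cook, Gerards,
Schrijver and Tardos \cite{CGST}.

\begin{prop}\label{prop:upper}
Every model $\Delta$ on $n$ variables satisfies
$$h(K_\Delta)=\sum_{F\in\Delta}\Bigl(\frac n2-|F|\Bigr)\le H_n
\qquad\mbox{and}\qquad \gap_\pm(\Delta)\le 2^{\,n+H_n}.$$
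\end{prop}

\begin{proof}
By M\"obius inversion, the $x^F$ with $F\in\Delta$ form a basis of
$(K_\Delta^\perp)_\Z$. We have
$x^F=2^{-|F|}\sum_{F'\subseteq F}(-1)^{|F'|}\chi_{F'}$, and the
characters are orthogonal of norm $2^{n/2}$. This triangular change of
basis gives the formula for the height.

A circuit is a nonzero integral vector of $K_\Delta$ with minimal
support and coprime entries. It spans some $(K_\Delta)_Y$, so its norm
is at most $2^{H_n}$. Let $v$ be an optimal real table and $u$ a
nonnegative integral table with the same margins. Write
$v-u=\sum\lambda_ig_i$ with $\lambda_i\ge0$, using at most $2^n$ circuits
$g_i$ whose nonzero entries agree in sign with $v-u$. Then
$u+\sum\lfloor\lambda_i\rfloor g_i$ lies coordinatewise between $u$ and
$v$. It is therefore a feasible integral table, and it is within
$2^{n+H_n}$ of $v$ in every cell.
\end{proof}

We also need a sharp threshold theorem. A random subset of \emph{density}
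$\rho$ contains each element independently with probability $\rho$. Let
$\mathcal A$ be a family of subsets of a finite set that is closed under
taking subsets. Let $\mu(\rho)$ be its probability, and let $I_e(\rho)$
be the probability that switching the element $e$ changes membership in
$\mathcal A$. The Margulis--Russo formula says that $-\mu'=\sum_eI_e$.

\begin{thm}[Talagrand \cite{T}]
There is an absolute constant $\delta_0>0$ such that, if
$1/4\le\rho\le1/2$ and $0<\mu<1$, then
$\sum_eI_e\ge\delta_0\,\mu(1-\mu)\log(1/\max_eI_e)$.
\end{thm}

Suppose that $\mathcal A$ is invariant under a permutation group whose
orbits all have at least $M$ elements. Then either
$\max I_e\le M^{-1/2}$ or $\sum I_e\ge M^{1/2}$. In both cases
$-\mu'/(\mu(1-\mu))$ is at least a positive constant times $\log M$.
Integration gives an absolute constant $\delta_1>0$ with
\begin{equation}\label{eq:sharp}
(1-\mu(\rho))\,\mu(\rho')\le M^{-\delta_1(\rho'-\rho)}
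\qquad(1/4\le\rho<\rho'\le1/2).
\end{equation}

\section{The Construction}

Theorem \ref{thm:main} follows from Proposition \ref{prop:upper} and the
next statement.

\begin{thm}\label{thm:lower}
For every $\delta>0$ and all sufficiently large $n$ there are a model
$\Delta_n$ on $n$ binary variables, an integer
$G\ge2^{(1-\delta)H_n}$, and feasible margins $\mathbf b$ with the
following property. Every nonnegative integral table with margins
$\mathbf b$ has $u(\bz)=G-1$, whereas over nonnegative real tables with
these margins $u(\bz)$ fills the interval $[0,2G-2]$.
\end{thm}

The proof has four steps. We start from the model of largest height and
discard most of its coordinates with little loss of height. We then
merge the remaining coordinates until only a line in the plane is left.
Next we express the merges by margins, using a bounded number of extra
variables. Finally we let many copies of the starting model share the
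cells that do the merging, so that these cells are a small fraction of
the table.

\subsection{Discarding most of the cells}

Let $m=2k+1$, $\Omega=\{0,1\}^m$ and $N=2^m$. Let $\cP_j$ be the space of
polynomial functions of degree at most $j$ on $\Omega$. Put $\cP=\cP_k$
and $K=\cP^\perp$, so that $K$ is the kernel of the model of all $k$-way
margins. Then $h(K)=H_m$. With $\chi=\chi_{[m]}$ we have $K=\chi\cP$,
since $\chi\chi_F=\chi_{[m]\setminus F}$.

In this subsection $0<\epsilon\le1/4$ is fixed, $m$ is large, and implied
constants may depend on $\epsilon$. The next proof adapts to the integers
the method of Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu and
Urbanke \cite{K}. They combined a dimension count with a sharp threshold
to prove that Reed--Muller codes achieve capacity on erasure channels.

\begin{lem}\label{lem:erasure}
If $Y\subseteq\Omega\setminus\{\bz\}$ is random of density
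$1/2-\epsilon$, then $\ell(e_\bz,\cP_Y)=O(\log^2m)$ with probability
$1-O(1/m)$.
\end{lem}

\begin{proof}
Put $d_1=\lfloor\sqrt{m/\log m}\rfloor$. Let $Y'\subseteq\Omega$ be
random of density $1/2-\epsilon/2$, and let $U=(\cP_{k-2d_1-1})_{Y'}$.
Since $d_1=o(\sqrt m)$, we have $\dim\cP_{k-2d_1-1}=(1/2-o(1))N$. Hence
$\mathbb E\dim U\ge\epsilon N/3$. Put $T=6H_m/(\epsilon N)=O(\sqrt m)$.
We claim that each of the following events has probability at least
$\epsilon/6$:
\begin{enumerate}
\item[(a)] $1\le c(e_\bz,U)\le2^T$;
\item[(b)] $\varpi\nmid c(e_\bz,U)$, where $\varpi$ is any given prime;
\item[(c)] $\|e_\bz\|_U^2\ge\epsilon/6$.
\end{enumerate}
The law of $U$ is invariant under translations of the cube, so we may
average over all $e_x$ in place of $e_\bz$. For (a), choose $\dim U$
coordinates that are independent on $U$. Setting them to zero in turn and
using \eqref{eq:loss}, we see that their values of $\log c(e_x,U)$ sum to
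at most $h(U)\le H_m$. So at most $\epsilon N/6$ of these values exceed
$T$. For (b), the reduction of $U_\Z$ modulo $\varpi$ has dimension
$\dim U$, so at least $\dim U$ coordinates are nonzero on it. For (c),
the numbers $\|e_x\|_U^2$ lie in $[0,1]$ and sum to $\dim U$. This proves
the claim. By (a) there is an integer $c_0$ with $1\le c_0\le2^T$ such
that $c(e_\bz,U)=c_0$ with probability at least $2^{-T}\epsilon/6$.

To apply \eqref{eq:sharp} we must remove the small orbits of the
symmetric group. For $1\le d\le d_1$, let $E_d$ be the set of cells whose
weight $|x|=\sum x_i$ satisfies $d<|x|<m-d$. Every orbit in $E_d$ has at
least $\binom md\ge m^{d/2}$ elements. The polynomial
$$\psi_d(x)=(-1)^d\binom{|x|-1}{d}\prod_{i=1}^{d+1}(1-x_i)$$
has degree at most $2d+1$ and takes integer values of absolute value at
most $m^d$. It equals $1$ at $\bz$ and vanishes outside
$E_d\cup\{\bz\}$.

For $Y''\subseteq E_d$, consider the $f\in\cP$ that are supported in
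$(E_d\setminus Y'')\cup\{\bz\}$. Define three families of sets $Y''$ by
the existence of such an $f$ which, respectively,
\begin{enumerate}
\item[(a$'$)] is integral with $f(\bz)=c_0$, where $d=d_1$;
\item[(b$'$)] is integral with $\varpi\nmid f(\bz)$, where $d=d_1$;
\item[(c$'$)] has $f(\bz)=1$ and $\|f\|\le m^d\sqrt{6/\epsilon}$, where
$d=\lceil\log m\rceil$.
\end{enumerate}
These families are closed under taking subsets and invariant under
permutations of the variables. Multiplying elements of $U$ by $\psi_d$
shows that at density $1/2-\epsilon/2$ their probabilities are at least
$2^{-T}\epsilon/6$, $\epsilon/6$ and $\epsilon/6$.

Now apply \eqref{eq:sharp}, with $Y''=Y\cap E_d$. The number $c_0$ has at
most $T$ prime factors. So the probability that (a$'$) fails, or that
(b$'$) fails for some $\varpi\mid c_0$, is at most
$$(6/\epsilon)(2^T+T)\,m^{-\delta_1\epsilon d_1/4}=O(1/m),$$
because $d_1\log m\sim\sqrt{m\log m}$ and $T=O(\sqrt m)$. The probability
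that (c$'$) fails is also $O(1/m)$. If none of them fails, then
$c(e_\bz,\cP_Y)=1$ and $\|e_\bz\|_{\cP_Y}\ge2^{-O(\log^2m)}$.
\end{proof}

\begin{lem}\label{lem:random}
Put each cell of $\Omega$, independently, into $X$, into $Y$, or into
neither, with probabilities $1/2-\epsilon$, $1/2-\epsilon$ and
$2\epsilon$. Then $\mathbb E\,h(K(X,Y))\ge H_m-O(N\log^2m)$.
\end{lem}

\begin{proof}
Call $y\in Y$ bad if $\ell(e_y,K_{Y\setminus\{y\}})$ exceeds the bound of
Lemma \ref{lem:erasure}, and call $x\in X$ bad if
$\ell(e_x,\cP_{X\setminus\{x\}})$ does. By translation invariance and
$K=\chi\cP$, the set $B$ of bad cells has $\mathbb E|B|=O(N/m)$. Put
$K'=K(X\cap B,Y\cap B)$. By Lemma \ref{lem:minor} it suffices to prove
that $h(K')\ge h(K)-2m|B|$.

Let $P=N^{-1}\sum_{|F|>k}\chi_F\chi_F^{\mathsf T}$ be the orthogonal
projection onto $K$. The vectors $NPe_x$ and $N(1-P)e_x$ are integral and
have norm at most $N$. The space $K$ is spanned by $K_B$ and the $NPe_x$
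with $x\in B$, so $h(K)\le h(K_B)+m|B|$ by \eqref{eq:crude}.

Next, $K_B$ consists exactly of the vectors of $K'_B$ orthogonal to all
$N(1-P)e_x$ with $x\in B$. Indeed, write such a vector as $z+v$ with
$z\in K$ and $v\in\R^B$. It is orthogonal to $(1-P)v$, so $(1-P)v=0$ and
$z+v\in K$. The other inclusion is clear. Hence
$h(K_B)\le h(K')+m|B|$, again by \eqref{eq:crude}.
\end{proof}

\subsection{Merging coordinates}

From now on implied constants in $O(\cdot)$ are absolute. Consider a
space with two coordinates $p_i,q_i$ for each of finitely many
\emph{sites} $i$, with the symplectic form $\sum dp_i\wedge dq_i$. A
subspace $W$ is \emph{Lagrangian} if $W^\perp=\{(-q,p):(p,q)\in W\}$. We
use four facts about such a subspace.
\begin{enumerate}
\item[(L1)] Imposing $p_i=0$ and then forgetting the site $i$ gives a
Lagrangian subspace on the other sites.
\item[(L2)] One can choose one coordinate at each site so that the chosen
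coordinates are independent on $W$.
\item[(L3)] $\|p_i\|_W^2+\|q_i\|_W^2=1$.
\item[(L4)] $\gcd(c(p_i,W),c(q_i,W))=1$.
\end{enumerate}
The first two are standard symplectic linear algebra; see \cite{A}. The
third holds because $\|q_i\|_W=\|p_i\|_{W^\perp}$. If the fourth failed,
then modulo some prime $W_\Z$ would give an isotropic subspace supported
on the other sites. Its dimension would be the total number of sites,
which is too large.

Let $\phi=p_i+\alpha q_i+\beta p_j+\gamma q_j$ be an integral form, with
$i\ne j$. To \emph{merge $i$ into $j$ along $\phi$}, impose $\phi=0$,
take $p_j+\gamma q_i$ and $q_j-\beta q_i$ as the new coordinates at $j$,
and forget the site $i$. This amounts to applying
$$\Sigma:(p_i,q_i,p_j,q_j)\longmapsto
(\phi,\;q_i,\;p_j+\gamma q_i,\;q_j-\beta q_i)$$
and then the operation (L1). The map $\Sigma$ is unimodular and
symplectic, so the result $W^{\rm new}$ is Lagrangian.

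Suppose that $|\alpha|,|\beta|,|\gamma|\le L^5$, where $L\ge2$. As
$\Sigma$ acts on only four coordinates, it changes lengths and volumes by
factors at most $L^{O(1)}$ in either direction. Apply Lemma
\ref{lem:minor} to $\Sigma W$ with $X=\{q_i\}$, $Y=\{p_i\}$ and
$X'=Y'=\emptyset$. The two losses are equal because $\Sigma W$ is
Lagrangian. We get
\begin{equation}\label{eq:merge}
h(W^{\rm new})\ge h(W)-2\ell(\phi,W)-O(\log L).
\end{equation}
The next lemma supplies forms of small loss.

\begin{lem}\label{lem:select}
Let $\phi_s=\sum_{j=0}^3s^j\theta_j$, where the $\theta_j$ are integral
forms, not all zero on $W$. Put $g=\gcd_jc(\theta_j,W)$ and
$\eta=\max_j\|\theta_j\|_W$. Let $\tau\ge1$ and $L\ge14$ be integers.
Then at least four values $s\in[L]$ satisfy
$$\log\gcd(\tau,c(\phi_s,W))\le\log g+\frac6L\log\tau+3L\log L,
\qquad \|\phi_s\|_W\ge\frac{\eta}{4L^3}.$$
\end{lem}

\begin{proof}
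By Lagrange interpolation, each $\theta_j$ is a combination of any four
of $\phi_1,\ldots,\phi_L$, with coefficients of absolute value at most
$L^3$ whose denominators divide $L!^3$. So at most three values of $s$
violate the second inequality. Moreover the gcd of any four of the
$c(\phi_s,W)$ divides $gL!^3$.

Put $c_s=\gcd(\tau,c(\phi_s,W))$ and $c_s'=c_s/\gcd(c_s,gL!^3)$. Each
$c'_s$ divides $\tau$, and no prime divides four of them. Thus
$\prod_sc'_s\le\tau^3$, and at least $L/2$ values of $s$ have
$\log c'_s\le(6/L)\log\tau$. These satisfy the first inequality, and
$L/2-3\ge4$.
\end{proof}

\begin{lem}\label{lem:round}
Let $W$ be Lagrangian, let $(i_1,j_1),\ldots,(i_r,j_r)$ be disjoint pairs
of sites, and let $L\ge14$ be an integer. One can merge each $i_\nu$ into
$j_\nu$, along forms with coefficients of absolute value at most $L^5$,
so that the result has height at least $(1-24/L)h(W)-O(rL^2)$.
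\end{lem}

\begin{proof}
Put $v_\nu(s)=p_{i_\nu}+sq_{i_\nu}+s^2p_{j_\nu}+s^3q_{j_\nu}$. Restrict
these forms to $W$ and consider
$$\Phi=\bigwedge_{\nu=1}^r v_\nu(a_\nu)\wedge v_\nu(b_\nu).$$
This is a vector-valued polynomial of degree at most three in each
variable $a_\nu,b_\nu$. Its coefficients are the exterior products of the
corresponding coordinates, so $\Phi\ne0$ by (L2). We give the variables
values in $[L]$ one at a time, keeping $\Phi$ nonzero. This excludes at
most three values at each choice.

Write $\psi_\nu=v_\nu(a_\nu)$ and $\psi'_\nu=v_\nu(b_\nu)$ for the chosen
forms, which are thus independent on $W$. Let $W^\nu$ be the subspace of
$W$ on which all $\psi_\lambda,\psi'_\lambda$ with $\lambda<\nu$ vanish.
Let $\tau_\nu$ be the index in $\Z^2$ of the image of $W^\nu_\Z$ under
$(\psi_\nu,\psi'_\nu)$, so that
$\tau_\nu=c(\psi_\nu,W^\nu)\,c(\psi'_\nu,W^\nu\cap\ker\psi_\nu)$. Applying
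\eqref{eq:loss} $2r$ times and using $h(W^{r+1})\ge0$, we obtain
\begin{equation}\label{eq:tau}
\sum_\nu\log\tau_\nu\le h(W)+O(r\log L).
\end{equation}

The $\nu$th merge will be along a combination of $\psi_\nu$ and
$\psi'_\nu$. Suppose that the earlier merges have been made, with result
$W'$. Each point of $W^\nu_\Z$ satisfies the equations imposed so far. It
therefore gives a point of $W'_\Z$ with the same coordinates at $i_\nu$
and $j_\nu$.

Choose any permitted $a_\nu$. Then $\psi_\nu$ is nonzero on $W^\nu$, and
hence on $W'$. Apply Lemma \ref{lem:select} to $v_\nu(s)$ on $W'$, with
$\tau=c(\psi_\nu,W')$. By (L3) and (L4), $g=1$ and $\eta\ge1/\sqrt2$. One
of the four values it provides is permitted, and we take it as $b_\nu$.

The image of $W'_\Z$ under $(\psi_\nu,\psi'_\nu)$ contains
$(\tau_\nu,\tau_\nu)$. So for every integer $s$, including $s=0$, the form
$\phi_s=\psi_\nu+s(\psi'_\nu-\psi_\nu)$ has $c(\phi_s,W')\mid\tau_\nu$.
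The choice of $b_\nu$ therefore gives
$$\log\gcd\bigl(c(\psi_\nu,W'),c(\psi'_\nu,W')\bigr)
\le\frac6L\log\tau_\nu+3L\log L,\qquad
\|\psi'_\nu\|_{W'}\ge L^{-O(1)}.$$
Apply Lemma \ref{lem:select} again, now to $\phi_s$ on $W'$ with
$\tau=\tau_\nu$. This time $g$ is the gcd just displayed, and
$\eta\ge\|\psi'_\nu\|_{W'}/2$. We find $s\in[L]$ with
$$\ell(\phi_s,W')\le\frac{12}L\log\tau_\nu+O(L\log L).$$
The coefficient of $p_{i_\nu}$ in $\phi_s$ is $1$, and the others are at
most $L^5$ in absolute value. Merge along $\phi_s$. Summing
\eqref{eq:merge} over $\nu$ and using \eqref{eq:tau} proves the lemma.
\end{proof}

\subsection{Expressing merges by margins}

\begin{defn}
A \emph{system} on $V$ consists of finitely many unknown tables $w_a$ on
$V$, each required to vanish on a prescribed set of cells, and finitely
many conditions $\sum_ac_aw_a\in K_\Gamma$. Each condition has its own
integer coefficients $c_a$, not all zero, and its own model $\Gamma$. The
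\emph{size} of the system is the number of unknowns plus the sum of the
absolute values of all coefficients.
\end{defn}

Taking $\Gamma=2^V$ gives an equation between tables. Two further devices
will be used repeatedly.
\begin{enumerate}
\item[(D1)] To impose $\sum c_aw_a(x)=0$ only for $x$ in a given set,
introduce an unknown equal to $\sum c_aw_a$ and require it to vanish on
that set.
\item[(D2)] Let $U\subseteq V$. Suppose that the cells $x_\nu,x'_\nu$
agree outside $U$, and that their coordinates outside $U$ are different
for different $\nu$. Then all the equations $w(x_\nu)=w'(x'_\nu)$ can be
imposed at a total cost $O(1)$ in size. Introduce $v$ supported on the
$x_\nu$ and equal to $w$ there, and $v'$ supported on the $x'_\nu$ and
equal to $w'$ there. Then require the $(V\setminus U)$-margin of $v-v'$
to vanish.
\end{enumerate}

A system can be encoded in one model. Encoding linear equations by
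margins is the idea behind \cite{DO}. The last step of the proof is the
logit construction used in \cite{Su}.

\begin{lem}\label{lem:flat}
There is an absolute constant $C$ with the following property. Given a
system on $V$ of size at most $T\ge2$ and a set $S$ of at least $C\log T$
new variables, there are a model $\Pi$ on $V\cup S$, a union $Z$ of
cylinders of $\Pi$, and distinct $s_a,\bar s_a\in\{0,1\}^S$ such that:
\begin{enumerate}
\item the solutions are exactly the families $(u(\cdot,s_a))_a$ with
$u\in(K_\Pi)_Z$, and every such $u$ has
$u(\cdot,\bar s_a)=-u(\cdot,s_a)$;
\item each solution $(w_a)$ comes from some $u$ whose slices
$u(\cdot,s)$ are all linear combinations of the $w_a$;
\item $Z$ meets the slice $s_a$ exactly in the prescribed zeros of $w_a$.
\end{enumerate}
\end{lem}

\begin{proof}
Extend each $w_a$ to a chain $w_a=w_a^1,\ldots,w_a^{2T}$ by equations
$w_a^j+w_a^{j+1}=0$, prescribing no new zeros. Put these equations in
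class 1 or 2 according to the parity of $j$. In the original conditions,
replace each term $c_aw_a$ by a sum of $|c_a|$ previously unused members
of the chain having the correct sign. These conditions form class 3. Now
all nonzero coefficients are $1$, each class has at most $T^2$
conditions, and each unknown occurs at most once in each class.

Take $b=O(\log T)$ with $\binom{2b}b\ge T^2$. Set aside one variable of
$S$, call the rest $S'$, and choose disjoint sets
$S_1,S_2,S_3\subseteq S'$ of size $2b$. Give the conditions $e$ of class
$i$ distinct $b$-subsets $R_e\subseteq S_i$. Identify $\{0,1\}^{S'}$ with
the subsets of $S'$. The \emph{address} of an unknown is the union of the
$R_e$ over the conditions in which it occurs. These addresses are
distinct, and an address contains $R_e$ exactly when its unknown occurs
in $e$.

Consider tables $u$ on $V\cup S'$. Store each unknown, with its
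prescribed zeros, in the slice at its address. Leave the slices indexed
by sets of size less than $b$ unrestricted, and require all other slices
to vanish. Let $Z'$ be the resulting set of zeros. Let $\Pi'$ be generated
by the faces $R_e\cup F$, where $F$ is a face of the model $\Gamma_e$ of
the condition $e$. Testing against monomials shows that $u\in K_{\Pi'}$
if and only if
$$\hat u_R:=\sum_{s\supseteq R}u(\cdot,s)\in K_{\Gamma_e}
\qquad\mbox{for all $e$ and all }R\subseteq R_e.$$
For $R=R_e$ this is the condition $e$. Conversely, given a solution, we
can choose the unrestricted slices by downward induction on $|R|$ so that
$\hat u_R=0$ whenever $|R|<b$. They are then linear combinations of the
$w_a$.

Finally, add the variable that was set aside to every facet of $\Pi'$,
and add the face $V\cup S'$. The resulting model $\Pi$ has kernel
$\{(u,-u):u\in K_{\Pi'}\}$, and $Z=Z'\times\{0,1\}$ is a union of its
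cylinders. Let $s_a,\bar s_a$ be the two extensions of the address of
$w_a^1$.
\end{proof}

The size bound in the next lemma does not depend on the number of sites.

\begin{lem}\label{lem:compress}
Let $t$ be an integer exceeding a suitable absolute constant, and let $W$
be Lagrangian with set of sites $\{0,1\}^V$. There is a system on $V$ of
size at most $t^{62}$, with unknowns including $p,q,y,z$, such that over
the solutions with $(p,q)\in W$ the pair $(y(\bz),z(\bz))$ ranges over a
line of height at least
$$(1-1/t)\,h(W)-t^72^{|V|}.$$
\end{lem}

\begin{proof}
We use induction on $|V|$, for all large $t$ simultaneously. Choose
$U\subseteq V$ with $|U|=\min(t,|V|)$, and put $L=t^3$. For each variable
in $U$ in turn, use Lemma \ref{lem:round} to merge every surviving site at
which this variable is $1$ into its neighbor at which it is $0$. There
are fewer than $2^{|V|}$ merges in all. The result is a Lagrangian $W'$ on
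the sites that are zero in $U$, with
$$h(W')\ge(1-24/t^2)\,h(W)-O(t^62^{|V|}).$$

Each round is expressed by a system of size $O(L^{20})$. First use (D2)
to copy the two coordinates of each disappearing site to its neighbor.
Then, for each of the $O(L^{15})$ triples $(\alpha,\beta,\gamma)$, use
(D1) at the sites where that triple was chosen, both to impose $\phi=0$
and to store the new coordinates in two new unknowns. All the rounds
together have size $O(t^{61})$. If $U=V$, then $W'$ is a line and we are
done.

Otherwise apply the induction hypothesis to $W'$, with variables
$V\setminus U$ and parameter $2t$. Since $C\log((2t)^{62})\le t=|U|$,
Lemma \ref{lem:flat} with $S=U$ turns the resulting system into one
unknown on $V$ subject to one condition. Four uses of (D2) identify its
input slices with the coordinates of $W'$ and copy its outputs to
$y(\bz),z(\bz)$. The total size is $O(t^{61})$, which is at most $t^{62}$.
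The height of the line is at least
$$\Bigl(1-\frac1{2t}\Bigr)h(W')-(2t)^72^{|V|-t}
\ge(1-1/t)\,h(W)-t^72^{|V|}.\qedhere$$
\end{proof}

\subsection{The model and its margins}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a large integer $t$. All terms $o(1)$ refer to $n\to\infty$ with $t$
fixed. Put
$$a=t^2+2t,\qquad J=(2^t-2)(2^t-1)2^{t^2}\le2^a.$$
Divide the $n$ variables into sets $D,D',S,I,Q$ and $[m]$, where
$$|D|=|D'|=t,\quad |S|=t^2,\quad |I|=a+1,\quad m=n-2a-1-|Q|,$$
and $|Q|\in\{t,t+1\}$ is chosen so that $m=2k+1$ is odd. Let
$V=[m]\cup I\cup Q$. We keep the notation $\Omega,K,\chi$ of Section 3.1.

\medskip\noindent\emph{A Lagrangian subspace of large height.}
Give each $x\in\Omega$ an independent uniform label
$(i(x),j(x),\xi(x))\in[J]\times[J]\times\{0,1\}$. For $i,j\in[J]$,
partition $\Omega$ into
\begin{align*}
R_{ij}&=\{x:i(x)=i,\ j(x)=j\},\\
Y_{ij}&=\{x:i(x)=i,\ j(x)\ne j\}\cup\{x:i(x)\ne i,\ j(x)\ne j,\ \xi(x)=0\},\\
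X_{ij}&=\{x:i(x)\ne i,\ j(x)=j\}\cup\{x:i(x)\ne i,\ j(x)\ne j,\ \xi(x)=1\}.
\end{align*}
Let $M_{ij}$ be the projection of $K_{Y_{ij}}$ to $\R^{R_{ij}}$. Its
orthogonal complement there is the projection of
$(K^\perp)_{X_{ij}}=\chi K_{X_{ij}}$. The sets $R_{ij}$ partition
$\Omega$, so $M=\bigoplus_{i,j}M_{ij}$ is a subspace of $\R^\Omega$, and
$$W=\{(p,q):p\in M,\ q\in M^\perp\}$$
is Lagrangian with $h(W)=2\sum_{i,j}h(M_{ij})$. Each pair
$(X_{ij},Y_{ij})$ is distributed as in Lemma \ref{lem:random}, with
$\epsilon=1/(2J^2)$. We can therefore fix the labels so that
$h(W)\ge(1-o(1))\,2J^2H_m$.

Apply Lemma \ref{lem:compress} to $W$. Let the resulting line be spanned
by $(g_1,g_2)$, where $g_1,g_2$ are coprime integers. After exchanging
$y$ and $z$ if necessary, $|g_1|\ge|g_2|$. Put $r=2^{|Q|}-1$ and
$G=|g_1|^r$. We have $2^m=o(H_m)$, $2^{n-m}H_m=(1+o(1))H_n$, and
$2J^2r\ge(1-7\cdot2^{-t})2^{n-m}$. Hence
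$$\log G\ge(1-1/t-o(1))\,2J^2rH_m\ge(1-\delta)H_n$$
if $t$ is large in terms of $\delta$ and $n$ is large in terms of $t$.

\medskip\noindent\emph{A system on $V$.}
Give $2J$ of the elements of $\{0,1\}^I$ the names
$1^+,\ldots,J^+,1^-,\ldots,J^-$, and list $\{0,1\}^Q$ as
$\sigma_0,\ldots,\sigma_r$. Call tables $f_1,\ldots,f_J$ on $[m]\cup I$
\emph{admissible} if all their slices $f_j(\cdot,\iota)$ lie in $K$ and,
for all $i,j$,
\begin{equation}\label{eq:zeros}
f_j(\cdot,i^+)\mbox{ vanishes on }Y_{ij},\qquad
f_i(\cdot,j^-)\mbox{ vanishes on }X_{ij}.
\end{equation}
Let $f=\sum_jf_j$ and $x\in R_{ij}$. Since $x\in Y_{ij'}$ for $j'\ne j$
and $x\in X_{i'j}$ for $i'\ne i$, we have $f(x,i^+)=f_j(x,i^+)$ and
$f(x,j^-)=f_i(x,j^-)$. So, as the admissible family varies, the pair
defined by
\begin{equation}\label{eq:read}
p(x)=f(x,i(x)^+),\qquad q(x)=\chi(x)f(x,j(x)^-)
\end{equation}
ranges exactly over $W$.

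Regard the system of Lemma \ref{lem:compress} as a system on $[m]\cup I$
by requiring its unknowns to vanish outside the slice $\iota=\bz$. Add an
unknown $f$ with no prescribed zeros, and impose \eqref{eq:read} by (D1)
and (D2). Next, add $Q$ to every facet of every model in the system. This
gives a system on $V$ of the same size, consisting of one independent
copy for each $\sigma_\nu$. Let $(y_\nu,z_\nu)$ be the outputs of that
copy. Call tables $f_1,\ldots,f_J$ on $V$ admissible if they are so for
each $\sigma_\nu$.

For $1\le\nu<r$ we impose $z_\nu=y_{\nu+1}$ as follows. Introduce an
unknown supported on the two cells $(\bz,\bz,\sigma_\nu)$ and
$(\bz,\bz,\sigma_{\nu+1})$, with zero $(V\setminus Q)$-margin. By (D1),
make it equal to $z$ at the first cell and to $-y$ at the second. The
final system has size at most $t^{62}+O(2^t)$, and it has two properties.
\begin{enumerate}
\item[(P1)] In every solution in which $f$ is the sum of an admissible
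family, $z_r=(g_2/g_1)^ry_1$.
\item[(P2)] There is such a solution with $y_1=1$ in which every unknown
and every $f_j$ has zero $(V\setminus Q)$-margin.
\end{enumerate}
The first holds because $z_\nu=(g_2/g_1)y_\nu$ for each $\nu$. For the
second, take a solution of one copy, together with its admissible family,
having outputs $(1,g_2/g_1)$. Use $(g_2/g_1)^{\nu-1}$ times it at
$\sigma_\nu$ for $1\le\nu\le r$, and the negative of the sum of these at
$\sigma_0$. The two-cell unknowns have zero margin by definition. Those
added with them by (D1) are combinations of tables with zero margin.

For large $t$, Lemma \ref{lem:flat} applies to this system with our set
$S$ of $t^2$ variables. Let $\Pi$, $Z$ and $s_f,s_y,\bar s_y,s_z$ be as
in that lemma. The set $Z$ misses the slice $s_f$.

\medskip\noindent\emph{The model.}
View a table $u$ on all $n$ variables as an array of tables $u_{d,d'}$ on
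$V\cup S$, with $d\in\{0,1\}^D$ and $d'\in\{0,1\}^{D'}$. For tables on
$V\cup S$, write $v\equiv v'$ if every slice of $v-v'$ obtained by fixing
all variables outside $[m]$ lies in $K$. Let $\Delta_n$ be generated by
the following faces. Beside each family of faces we state what the
vanishing of its margins means.
\begin{enumerate}
\item[(F1)] $(D\setminus\{i\})\cup D'\cup S\cup I\cup Q\cup F$, for
$i\in D$ and $F\subseteq[m]$ with $|F|=k$. This says that
$u_{d,d'}\equiv(-1)^{|d|}u_{\bz,d'}$ for all $d,d'$.
\item[(F2)] $D'\cup V$. This says that $\sum_{d,s}u_{d,d'}(\cdot,s)=0$
for each $d'$.
\item[(F3)] $D\cup F$, for $F\in\Pi$. This says that
$\sum_{d'}u_{d,d'}\in K_\Pi$ for each $d$.
\item[(F4)] The complement of $Q$. This says that summing $u$ over the
variables in $Q$ gives zero.
\end{enumerate}
There are exactly $J$ slices $u_{d,d'}(\cdot,s)$ with $d\ne\bz,\bo$ and
$d'\ne\bz$. Call them $f_1,\ldots,f_J$. Let $\mathcal Z$ be the set of
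cells on which the following requirements force $u$ to vanish.
\begin{enumerate}
\item[(Z1)] The $f_j$ satisfy \eqref{eq:zeros} at every $\sigma_\nu$.
\item[(Z2)] $u_{\bo,d'}=0$ for $d'\ne\bz$.
\item[(Z3)] $u_{\bz,d'}(\cdot,s)=0$ for $d'\ne\bz$ and $s\ne s_f$, and
$u_{\bz,\bz}(\cdot,s_f)=0$.
\item[(Z4)] $u_{\bz,d'}$ vanishes on $Z$ for every $d'$.
\end{enumerate}
The sets in (Z1)--(Z3) do not depend on the coordinates in $Q$, so they
are unions of cylinders of the face (F4). The set in (Z4) is a union of
cylinders of the faces (F3). Thus $\mathcal Z$ is a union of cylinders of
$\Delta_n$. Put $\mathcal K=(K_{\Delta_n})_{\mathcal Z}$. Let $\kappa$ and
$\bar\kappa$ be the cells $(\bz,\bz,\sigma_1)$ in the slices $s_y$ and
$\bar s_y$ of $u_{\bz,\bz}$.

We claim that
\begin{equation}\label{eq:div}
u(\bar\kappa)=-u(\kappa)\ \mbox{ for }u\in\mathcal K,\qquad
G\mid u(\kappa)\ \mbox{ for }u\in\mathcal K_\Z .
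\end{equation}
Let $u\in\mathcal K$. By (F1), (Z1) and (Z2), the family $(f_j)$ is
admissible. By (F3) and (Z4), the table $u^\circ=-\sum_{d'}u_{\bz,d'}$
lies in $(K_\Pi)_Z$, so it encodes a solution of the system. By (F2),
(Z2) and (Z3), $u^\circ(\cdot,s_f)=\sum_jf_j$. By (Z3), $u^\circ$ agrees
with $-u_{\bz,\bz}$ in all other slices. Hence $u(\kappa)=-y_1$ and
$u(\bar\kappa)=y_1$. If $u$ is integral, then so are $y_1$ and $z_r$, and
(P1) gives $g_1^r\mid y_1$. This proves \eqref{eq:div}.

We also claim that some $u^*\in\mathcal K$ has $u^*(\kappa)=-1$. Take the
solution and admissible family of (P2), and let $u^\circ\in(K_\Pi)_Z$
encode the solution as in part 2 of Lemma \ref{lem:flat}. Place the $f_j$
in their slices. For $d'\ne\bz$, put zeros as required by (Z2) and (Z3),
and choose $u^*_{\bz,d'}(\cdot,s_f)$ so that (F2) holds for $d'$. Then
$u^*_{d,d'}\equiv0$ whenever $d'\ne\bz$. Finally, for every $d$ set
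$$u^*_{d,\bz}=-(-1)^{|d|}u^\circ-\sum_{d'\ne\bz}u^*_{d,d'}.$$
Conditions (F1) and (F3) are immediate. Condition (F2) for $d'=\bz$
follows from the other values of $d'$ and from $\sum_d(-1)^{|d|}=0$.
Condition (F4) follows from (P2), since every slice
$u^*_{d,d'}(\cdot,s)$ is a linear combination of the unknowns and the
$f_j$. We have $u^*_{\bz,\bz}(\cdot,s_f)=-f+\sum_jf_j=0$, which completes
(Z3). Condition (Z4) holds because $u^\circ$ vanishes on $Z$ and $Z$
misses the slice $s_f$. So $u^*\in\mathcal K$, and
$u^*(\kappa)=-y_1=-1$.

\medskip\noindent\emph{The margins.}
Let $u_0$ be the integral table that is $0$ on $\mathcal Z$, is $G-1$ at
$\kappa$ and $\bar\kappa$, and is $\lceil G\|u^*\|_\infty\rceil$ elsewhere.
Put $\mathbf b=A_{\Delta_n}u_0$. Since $\mathcal Z$ is a union of
cylinders with sum zero, every nonnegative table with margins $\mathbf b$
vanishes on $\mathcal Z$. It therefore differs from $u_0$ by an element
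of $\mathcal K$. By \eqref{eq:div} its entry at $\kappa$ lies in
$[0,2G-2]$. If the table is integral, this entry is congruent to $G-1$
modulo $G$, and so it equals $G-1$.

On the other hand, the real tables $u_0+\theta u^*$ with
$|\theta|\le G-1$ are nonnegative and have margins $\mathbf b$. Their
entries at $\kappa$ fill $[0,2G-2]$. Relabeling the levels of the
variables moves $\kappa$ to $\bz$.
\end{proof}

\section{Discussion}

We have shown that the determinant bound on the gap is asymptotically
exact for binary hierarchical models, on the logarithmic scale. Alon and
Vu \cite{AV} proved a result of the same kind for inverses of arbitrary
$0/1$ matrices, and Podolskii \cite{P} obtained doubly exponential lower
bounds for the related problem of weights of polynomial threshold
functions. Our proof does not use their constructions.

The same models settle the corresponding question for Markov bases. Take
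$u\in\mathcal K_\Z$ with $u(\kappa)\ne0$. Any sequence of moves joining
its positive and negative parts through nonnegative tables consists of
elements of $\mathcal K_\Z$. By \eqref{eq:div}, every Markov basis of
$\Delta_n$, and hence every Gr\"obner basis, has an entry of absolute
value at least $G$. In the other direction, an element of a Graver basis
is either a circuit or a sign-compatible combination of at most $2^n$
circuits with coefficients below $1$. Its entries are thus at most
$2^{n+H_n}$ in absolute value. So the largest entry in a minimal Markov
basis, a reduced Gr\"obner basis, or a Graver basis of a model on $n$
binary variables also has logarithm $(1+o(1))\sqrt{n/(8\pi)}\,2^n$.

For disclosure limitation, Theorem \ref{thm:lower} says that a cell can be
disclosed exactly while both linear programming bounds lie at distance
$2^{(1-o(1))H_n}$ from its value. The result is asymptotic and depends on
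a random choice, so it does not replace the explicit examples of
\cite{Su} for small $n$. Our margins also have many zero entries, and we
make no claim about the question studied in \cite{O} of how often large
gaps occur. It would be interesting to know whether the model of all
$\lfloor n/2\rfloor$-way margins already attains the asymptotic bound,
with no auxiliary variables.

\end{document}
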